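# Proportionally Fair Clustering of Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $k$ centers is proportionally fair, or in the core, if no group holding more than a $1/k$ share of the population is unanimously closer to some new center. Mandal, Shah, and Yu asked whether every log-concave distribution, or at least every uniform distribution on a convex body, has such a set for every $k$. We show that the answer is no, and we determine how close one can come. On the regular simplex in high dimension $D$, the core exists at $k=D+1$, disappears at $k\approx\frac{e}{e-1}D$, and stays empty up to $k\approx2D$. For isotropic log-concave distributions, the best approximation factor that can be guaranteed for all $k$ is $1+\Theta(\log D/D)$; the previous bound was $2$. The optimal rate is attained by ordinary $k$-means, and even by every clustering that no single swap improves. The upper bound holds for arbitrary covariance, with effective rank in place of dimension, and a reweighted construction extends it to mixtures.

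## 1 Introduction

A planner who must place $k$ facilities will often minimize the average squared distance from residents to their nearest facility. This is the $k$-means objective. A group containing more than a $1/k$ share of the residents has reason to object if it can name one location that all of its members prefer. Clusterings that admit no such objection form the *core* (Chen et al., 2019). For arbitrary populations, two things go wrong: the core can be empty, and the $k$-means solution can be arbitrarily far from it.

The standard examples of both failures consist of well-separated clumps. Mandal et al. (2026) extended the core from finite data to distributions and asked which distributions avoid such obstructions. They proved existence for every $k$ on lines, rectangles, and disks. As a general condition they proposed log-concavity, which forbids separated clumps and covers Gaussians and convex bodies (their Open Question 2). This leads to the following questions.

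*Does log-concavity guarantee an exact core for every number of centers? If not, how much fairness does it guarantee, and must average cost be sacrificed to obtain it?*

### 1.1 Our Results

In an $(\alpha,\beta)$-core, no group of mass above $\beta/k$ can shorten all of its distances by a factor above $\alpha$. Section 3 gives two impossibility results.

- For the uniform distribution on a regular simplex in $\mathbb R^D$, with $D$ large, the exact core is empty whenever $1.6D\le k\le1.9D$. We locate the transition from existence to nonexistence at $k\approx\frac e{e-1}D$ (Theorem 1). This answers both parts of the open question negatively.
- Some isotropic log-concave distribution on $\mathbb R^D$ has no $(1+c\log D/D,\,1)$-core for some $k$, where $c>0$ is absolute (Theorem 2).

Section 4 shows that nothing worse can happen. Let $r$ be the effective rank of the covariance, so that $r=D$ in the isotropic case.

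- For every log-concave distribution and every $k$, every optimal $k$-means clustering is a $(1+O(\log(er)/r),\,1)$-core. The same holds for every clustering that is stable under single swaps, even against groups that propose several centers and pool their costs (Theorem 3).
- A mixture of $J$ log-concave distributions of effective rank at least $r$ has a $(1+O(\log(eJ)\log(er)/r),\,1)$-core for every $k\ge2J$. The weights, locations, and scales are arbitrary (Theorem 4).

Distances concentrate in high dimension, so some factor $1+o(1)$ is to be expected when $k$ is small. The content of these results is the exact rate and its uniformity over all $k$ and all covariances.

### 1.2 Related Work

**Proportional fairness in clustering.** Chen et al. (2019) obtained cost factor $1+\sqrt2$ in general metrics. Factor $2$ is due to Micha & Shah (2020) in Euclidean space and to Cookson et al. (2026) whenever data points are feasible centers. Mandal et al. (2026) showed that every distribution on $\mathbb R^D$ has a $(2,1)$-core and, using Song et al. (2026) and Charikar et al. (2026), a $(1,4.911)$-core. To our knowledge, these were also the best guarantees valid for all log-concave distributions and all $k$. Pooled costs were introduced by Li et al. (2021), and deviations to several centers are studied by Kellerhals & Peters (2024).

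**Committee selection and spatial voting.** Grünbaum (1960) proved that a halfspace missing the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Caplin & Nalebuff (1988) used this bound for their 64% majority rule. Our lower bounds combine this asymmetry with a familiar counting argument: fewer than $2m$ centers leave one of $m$ groups with at most one center (Chen et al., 2019; Jiang et al., 2020). The new point is that a single convex body can behave like $m$ separate groups.

**Quantization.** Comparing the gain from inserting a center with the loss from deleting one is standard in local search (Kanungo et al., 2004) and in quantization. Graf et al. (2012) use such comparisons to study optimal quantizers of a fixed density as $k\to\infty$. We need estimates whose constants do not depend on the density, the dimension, or $k$.

**High-dimensional convexity.** We use the slicing theorem and the Eldan–Lehec comparison inequality, both stated in Section 2. Bizeul (2025) and Brazitikos & Milman (2026) prove small-ball estimates related to slicing. Lemma 5 is an auxiliary estimate of this kind, which we derive in the form we need.

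## 2 Preliminaries

Distances are Euclidean, and centers may lie anywhere in $\mathbb R^D$. We write $d(x,C)=\min_{c\in C}|x-c|$, and $B(y,\rho)$ is an open ball. The notation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$.

**Definition 1** (Approximate core; Mandal et al., 2026)**.** Let $D_\alpha(C,y)=\{x:\alpha|x-y|<d(x,C)\}$. A nonempty set $C$ of at most $k$ centers is an $(\alpha,\beta)$-*core* for $\mu$ if $\mu(D_\alpha(C,y))\le\beta/k$ for all $y$. It is an *exact core* if this holds with $\alpha=\beta=1$. Put
$$\delta(\mu,k)=\inf_{1\le|C|\le k}\ \sup_y\ \mu(D_1(C,y)).$$

An exact core exists if $\delta(\mu,k)<1/k$, and none exists if $\delta(\mu,k)>1/k$.

**Definition 2** (Effective rank)**.** A distribution is *log-concave* if it has a density whose logarithm is concave. It is *isotropic* if it has mean zero and identity covariance. If its covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$, its *effective rank* is $r=\sum_i\lambda_i/\lambda_1$. We write $\varepsilon(r)=\log(er)/r$, which decreases for $r\ge1$.

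**Definition 3** (Swap stability)**.** Let $Q(C)=\int d(x,C)^2\,d\mu(x)$, and let $Q_k^*$ be its minimum over sets of at most $k$ points. A set $C$ of $k$ points is *swap-stable* if $Q((C\setminus\{c\})\cup\{y\})\ge Q(C)$ for all $c\in C$ and $y\in\mathbb R^D$.

For log-concave $\mu$, the minimum is attained by a set of exactly $k$ points (Graf & Luschgy, 2000), and such a set is swap-stable. Without log-concavity, even optimality gives no fairness.

**Example 1.** Put mass $2/5$ at each of $0$ and $1$, and mass $1/10$ at each of $\pm100$. The optimal three centers are $\{-100,1/2,100\}$. The group at $0$ has mass above $1/3$ and can reduce its distance to zero.

We use four known facts about a log-concave random vector $X$ in $\mathbb R^m$.

- **(F1)** Its marginals are log-concave, and $s\mapsto\Pr[g(X)>s]$ is log-concave for every concave function $g$ (Prékopa, 1973).
- **(F2)** Every seminorm satisfies $(\mathbb E\|X\|^4)^{1/4}\lesssim\mathbb E\|X\|$ (Borell, 1974).
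- **(F3)** Its density is at most $K_0^m(\det\operatorname{Cov}X)^{-1/2}$, with $K_0$ absolute. This is the functional form of the slicing theorem (Klartag & Lehec, 2025).
- **(F4)** If $X$ is isotropic and $G$ is standard Gaussian, every seminorm satisfies $\mathbb E\|X\|\lesssim\sqrt{\log(2m)}\,\mathbb E\|G\|$. This is Theorem 1 of Eldan & Lehec (2014), combined with the dimension-free third-moment bound of Letwin (2026); see also Chen & Klartag (2026). The combined statement is Theorem 1.2 of Bizeul (2026).

## 3 Exact Core Impossibility Under Log-Concavity

We begin with an asymptotically exact calculation for the simplex.

**Theorem 1.** *Let $\mu_D$ be uniform on a regular simplex in $\mathbb R^D$, and fix $\zeta\in(0,1)$. As $D\to\infty$, uniformly over $D+1\le k\le(2-\zeta)D$,*
$$\delta(\mu_D,k)=\frac{1-1/e+o(1)}{D}.$$
*Consequently, for all sufficiently large $D$:*

- *an exact core exists if $D+1\le k\le\left(\frac e{e-1}-\zeta\right)D$;*
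- *no exact core exists if $\left(\frac e{e-1}+\zeta\right)D\le k\le(2-\zeta)D$.*

Here $e/(e-1)\approx1.582$. It also follows that, for each $\beta<2(1-1/e)\approx1.264$ and every sufficiently large $k$, some simplex has no $(1,\beta)$-core.

The idea is as follows. The $m=D+1$ barycentric coordinates of a random point behave like independent exponential variables. Group the points by their largest coordinate. A linear function of exponential variables reaches its most extreme values through one large summand, so a center can compete seriously for only one group. With fewer than $(2-\zeta)m$ centers, many groups are served by at most one center. Within such a group the other coordinates are still nearly exponential, and an exponential variable lies below its mean with probability $1-1/e$. A small move in one of these coordinates captures that fraction of the group.

The deviating points in this argument gain little. By giving each group a wide and asymmetric cross-section, we can make them gain as much as log-concavity permits.

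**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $D$, some isotropic log-concave distribution on $\mathbb R^D$ has no $(1+c\log D/D,\,1)$-core for $k=\lfloor1.9\lfloor D/3\rfloor\rfloor$.*

Both theorems are proved in Appendix A.

## 4 Optimal Approximate Cores for Every k

### 4.1 Fairness of k-Means

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $\mu$ be log-concave with effective rank $r$, let $k\ge1$, and let $C$ be a swap-stable set of $k$ centers. For every nonempty finite set $Y$ and every Borel set $A$ with $\mu(A)\ge|Y|/(2k)$,*
$$\int_A d(x,C)^2\,d\mu\le\bigl(1+K\varepsilon(r)\bigr)\int_A d(x,Y)^2\,d\mu.\tag{1}$$
*In particular, with $\alpha=1+K\varepsilon(r)$, we have $\mu(D_\alpha(C,y))<1/(2k)$ for all $y$, so $C$ is an $(\alpha,1)$-core.*

Together with Theorem 2, this determines the optimal rate.

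**Corollary 1.** *The infimum of the factors $\alpha$ for which every isotropic log-concave distribution on $\mathbb R^D$ has an $(\alpha,1)$-core for every $k$ is $1+\Theta(\log D/D)$ as $D\to\infty$.*

To prove Theorem 3, translate, rotate, and scale so that $X\sim\mu$ has mean zero and covariance $\operatorname{diag}(\lambda_1,\dots,\lambda_D)$ with $\lambda_1=1$. Then $\mathbb E|X|^2=r$. For $t>0$ define
$$\psi(t)=\frac12\sum_i\log(1+t\lambda_i),\qquad v(t)=2\psi'(t)=\sum_i\frac{\lambda_i}{1+t\lambda_i}.$$
The function $v(t)$ decreases and $tv(t)$ increases. Moreover,
$$v(t)\ge\frac r{1+t},\qquad \psi(at)-\psi(t)\ge\frac{tv(t)}2\log a\quad(a\ge1).\tag{2}$$
Define $t_k$ by $\psi(t_k)=r+\log k$, and put $v_k=v(t_k)$. This is the scale of squared distances at budget $k$, and it decreases with $k$.

The first lemma says that a large group cannot serve itself much below this scale.

**Lemma 1.** *There is an absolute constant $c_1>0$ such that $\mathbb E[d(X,Y)^2\mid X\in A]\ge c_1v_k$ whenever $Y$ is finite and nonempty and $\mu(A)\ge|Y|e^{-r}/k$. In particular, $\mu(B(y,\sqrt{c_1v_k}))<e^{-r}/k$ for every $y$.*

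The second says that any reasonably good set of $k+1$ centers contains one that is nearly redundant. For $|P|\ge2$, write $\Lambda(P)=\min_{c\in P}Q(P\setminus\{c\})-Q(P)$.

**Lemma 2.** *Let $|P|=k+1$. Suppose that $Q(P)\le r$, and that $Q(P)\le Q(N)+2|N|\Lambda(P)$ whenever $1\le|N|\le k$. Then $k\Lambda(P)\lesssim\varepsilon(r)v_k$.*

The reason for Lemma 2 is that the loss $d(x,P\setminus\{c\})^2-|x-c|^2$ is concave in $x$, so its tail probability is log-concave. If far more points almost choose $c$ than actually choose it, this tail falls steeply before zero. It must then keep falling at least as steeply after zero, which makes $c$ cheap to delete. Appendix B proves both lemmas.

*Proof of Theorem 3.* Let $\Delta=\sup_y\bigl(Q(C)-Q(C\cup\{y\})\bigr)$, which is positive and finite. Pointwise,
$$d(x,C)^2-d(x,Y)^2\le\sum_{y\in Y}\bigl(d(x,C)^2-|x-y|^2\bigr)_+.$$
Hence, for all $A$ and $Y$,
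$$\int_A\bigl(d(x,C)^2-d(x,Y)^2\bigr)\,d\mu\le|Y|\Delta.\tag{3}$$

Choose $y$ whose insertion lowers $Q$ by at least $\Delta/2$, and set $P=C\cup\{y\}$. By swap stability, deleting any point of $P$ leaves cost at least $Q(C)$. Thus $\Lambda(P)\ge\Delta/2$. Swapping a center for the origin shows that $Q(P)\le Q(C)\le r$. Equation (3) with $A=\mathbb R^D$ and $Y=N$ gives the other hypothesis of Lemma 2. Therefore $k\Delta\lesssim\varepsilon(r)v_k$.

If $\mu(A)\ge|Y|/(2k)$, then Lemma 1 applies because $e^{-r}<1/2$. It gives
$$|Y|\Delta\le2k\Delta\,\mu(A)\lesssim\varepsilon(r)v_k\,\mu(A)\lesssim\varepsilon(r)\int_Ad(x,Y)^2\,d\mu.$$
With (3), this proves (1). If $D_\alpha(C,y)$ had mass at least $1/(2k)$, it would violate (1) with $Y=\{y\}$. □

**Finite samples.** The set $C$ above is an $(\alpha,1)$-core even for budget $2k$. Apply Theorem 3 of Mandal et al. (2026) with that budget and accuracy $1/2$. It shows that $O(Dk^2\log^2(2k))$ independent samples suffice, at any fixed confidence, for $C$ to be an $(\alpha,1)$-core of the sample for budget $k$.

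### 4.2 Mixtures

The components of a mixture can have very different scales. We therefore measure each component's cost in its own units.

**Theorem 4.** *There is an absolute constant $K$ with the following property. Let $\mu=\sum_{j=1}^Jw_j\mu_j$ be a mixture of log-concave distributions, each of effective rank at least $r\ge1$. For every $k\ge2J$, it has an $(\alpha,1)$-core with $\alpha=1+K\varepsilon(r)\log(eJ)$.*

*Proof.* If $8J>e^r$, then $\log(eJ)\ge r/3$. For $K\ge3$, the $(2,1)$-core from Theorem 1 of Mandal et al. (2026) suffices. Assume that $8J\le e^r$ and that all weights are positive.

For a single log-concave distribution, an optimal set of $q+1$ centers satisfies the hypotheses of Lemma 2. Hence
$$Q_q^*-Q_{q+1}^*\lesssim\varepsilon(r)v_q/q.\tag{4}$$
Both (4) and Lemma 1 hold without our normalization if $v_q$ is multiplied by the original $\lambda_1$. We use this convention for each component.

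Put $k_j=\lceil w_jk/4\rceil$ and $s_j=v_{k_j}(\mu_j)$. Start with the union of optimal $k_j$-means sets for the components. It has fewer than $k/4+J\le3k/4$ points. While the current set $C$ admits some $y$ with $\mu(D_\alpha(C,y))>1/k$, insert $y$. We show that this process stops before reaching $k$ points.

Consider the potential
$$\Phi(C)=\sum_j\frac{w_j}{s_j}\int d(x,C)^2\,d\mu_j.$$
For an inserted point $y$, Lemma 1 gives
$$\sum_jw_j\,\mu_j\bigl(B(y,\sqrt{c_1s_j})\bigr)\le\frac{4Je^{-r}}k\le\frac1{2k}.$$
A deviating point outside the $j$th ball lowers its squared distance by at least $(\alpha^2-1)c_1s_j$. Each insertion therefore lowers $\Phi$ by at least $c_1(\alpha^2-1)/(2k)$. Reaching $k$ points takes more than $k/4$ insertions and lowers $\Phi$ by at least $c_1(\alpha^2-1)/8$.

By (4) and the monotonicity of $v_q$, however, the total decrease is at most
$$\sum_j\frac{w_j}{s_j}\bigl(Q^*_{k_j}(\mu_j)-Q_k^*(\mu_j)\bigr)\lesssim\varepsilon(r)\sum_jw_j\log\frac{4e}{w_j}\le\varepsilon(r)\log(4eJ).$$
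This is a contradiction when $K$ is large enough. □

## 5 Discussion

Log-concavity does not guarantee an exact core. It does limit the failure to a factor $1+O(\log(er)/r)$, and this guarantee costs nothing in average squared distance. We have not optimized the absolute constants, and our counterexamples require large dimension.

The conjecture of Mandal et al. (2026) that every Gaussian has an exact core for every $k$ is not settled here. Our counterexamples rely on exponential tails. For Gaussians, the factor $\log(er)$ in Lemma 7 is unnecessary, so our proof gives cost factor $1+O(1/r)$.

The optimal mass factor for log-concave distributions now lies between $2(1-1/e)$ and $4.911$.

**Open Question 1.** Does every log-concave distribution have a $(1,\,2(1-1/e))$-core for every $k$?

**Open Question 2.** What is the smallest dimension in which some convex body has an empty core?

## AI Use Statement

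This paper, including its proofs, was written by an AI system. No argument relies on a computer calculation.

# Appendix

## A Distributions With Empty Cores

We compare centers through the utility
$$u_c(x)=|x|^2-|x-c|^2=2\langle c,x\rangle-|c|^2.$$
If $\langle c,x\rangle\le|c|s$, then $u_c(x)\le s^2$. In this appendix, asymptotic notation refers to $m\to\infty$. It may depend on fixed parameters, but it is uniform over center sets and unit vectors.

### A.1 Isolating One Center

Fix $\eta\in(0,1/10)$. Let $Z$ be a centered random vector of fixed dimension, with first coordinate $T$, such that:

- **(A1)** $T$ has a density $f(s)\sim as^be^{-s}$ as $s\to\infty$, where $a>0$ and $b\ge0$;
- **(A2)** $|Z|\le\max\{T,s_0\}+\eta$ for some constant $s_0$.

Let $X=(Z_1,\dots,Z_m)$ consist of independent copies of $Z$, with first coordinates $T_1,\dots,T_m$. Define $L$ by $\Pr[T>L]=1/m$, so that $L\sim\log m$. By (A1), both $mf(L+u)$ and $m\Pr[T>L+u]$ converge to $e^{-u}$ locally uniformly, and
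$$m\Pr[T>L-u]=O(e^u)\quad\text{uniformly for }u\ge0.\tag{5}$$

For a constant $R$, define the disjoint events
$$E_i=\Bigl\{\max\bigl\{L-R,\ \max_{j\ne i}T_j\bigr\}+3\eta\le T_i\le L+R\Bigr\}.$$
Integrating over $T_i$ gives $m\Pr[E_i]\to\int_{-R+3\eta}^Re^{-u}\exp(-e^{3\eta-u})\,du$. The integral over the whole line is $e^{-3\eta}$. We may therefore fix $R$ so that, for large $m$,
$$\Pr[E_i]\ge(1-4\eta)/m.\tag{6}$$
For every event $F$ determined by the blocks other than $Z_i$,
$$\Pr[F\mid E_i]\le\frac{\Pr[F]\Pr[T_i\ge L-R]}{\Pr[E_i]}=O(\Pr[F]).\tag{7}$$

The *label* $j(\theta)$ of a nonzero vector $\theta=(\theta_1,\dots,\theta_m)$ is the first index maximizing $|\theta_j|$.

**Lemma 3.** *Uniformly over unit vectors $\theta$,*
$$\Pr\bigl[\langle\theta,X\rangle>\max\{L-R,\,T_{j(\theta)}\}+2\eta\bigr]=o(1/m).$$

*Proof.* Assume $j(\theta)=1$, put $V=\sum_{j\ge2}\langle\theta_j,Z_j\rangle$, and fix $\gamma\in(0,1/16)$. The vector $Z$ is centered and $\mathbb Ee^{s|Z|}<\infty$ for all $s<1$. For each such $s$, Taylor's formula gives a constant $A_s$ with $\mathbb Ee^{\langle w,Z\rangle}\le e^{A_s|w|^2}$ whenever $|w|\le s$.

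If $|\theta_1|^2\le1-\gamma^2$, choose $q>1$ with $q\sqrt{1-\gamma^2}<1$. Multiplying the moment bounds over the blocks gives
$$\Pr[\langle\theta,X\rangle\ge u]=O_\gamma(e^{-qu}).\tag{8}$$
At $u=L-R$ this is $o(1/m)$.

Otherwise $\sum_{j\ge2}|\theta_j|^2<\gamma^2$, and the same argument gives
$$\Pr[V\ge u]\le Ae^{-u/(2\gamma)},\tag{9}$$
with $A$ independent of $\gamma$. Put $T_1'=\max\{T_1,s_0\}$. By (A2), for large $m$ the event in the lemma implies $V>\eta+(L-R-T_1')_+$. Since $V$ is independent of $T_1$, its probability is at most
$$Ae^{-\eta/(2\gamma)}\,\mathbb Ee^{-2(L-R-T_1')_+}.$$
By (5), the expectation is at most
$$e^{-2(L-R-s_0)}+\int_0^\infty2e^{-2u}\Pr[T>L-R-u]\,du=O(1/m),$$
with a constant independent of $\gamma$. Let $m\to\infty$ and then $\gamma\to0$. □

**Lemma 4.** *Fix $\zeta>0$. For every nonempty $C$ with $|C|\le(2-\zeta)m$, there are an index $i$ and a center $c^*\in C$ such that, conditionally on $E_i$, with probability $1-o(1)$,*
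$$\langle c,X\rangle\le|c|(T_i-\eta)\quad\text{for all }c\in C\setminus\{c^*\}.$$

*Proof.* Let $F$ be the union of the events in Lemma 3 over the directions of the nonzero centers. Then $\Pr[F]=o(1)$. At least $\zeta m/2$ indices label at most one center. Since the events $E_i$ are disjoint, one of these indices has $\Pr[F\cap E_i]=o(1/m)$. By (6), $\Pr[F\mid E_i]=o(1)$.

Let $c^*$ be the center with label $i$, or any center if there is none. On $E_i\setminus F$, every other nonzero center has a label $j\ne i$ and satisfies
$$\langle c,X\rangle/|c|\le\max\{L-R,T_j\}+2\eta\le T_i-\eta.\qquad\square$$

### A.2 The Regular Simplex

Let $m=D+1$, and let $G_1,\dots,G_m$ be independent exponential variables of mean one. Take $Z_j=T_j=G_j-1$. Conditions (A1) and (A2) hold for every $\eta$, with $s_0=1$, and $L=\log m-1$. Put
$$\xi=\frac m{\sum_jG_j},\qquad\widetilde X=\xi G-\mathbf 1=\xi X+(\xi-1)\mathbf 1.$$
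Then $\widetilde X$ is uniform on a regular simplex in $\mathbf 1^\perp\cong\mathbb R^D$. For $c\in\mathbf 1^\perp$ we have $\langle c,\widetilde X\rangle=\xi\langle c,X\rangle$. The vectors $f_j=e_j-\mathbf 1/m$ lie in $\mathbf 1^\perp$, have norm below one, and satisfy $\langle f_j,x\rangle=x_j$ on $\mathbf 1^\perp$. Except with probability $o(1/m)$, we have $|\xi-1|\le m^{-1/3}$.

*Proof of the lower bound in Theorem 1.* Let $C\subset\mathbf 1^\perp$ have at most $(2-\zeta)m$ points. Take $i$ and $c^*$ from Lemma 4, and condition on $E_i$. Put $z=Lf_i$. With probability $1-o(1)$,
$$u_c(\widetilde X)\le\xi^2(T_i-\eta)^2\le T_i^2-\eta L\quad\text{for all }c\in C\setminus\{c^*\},$$
and
$$u_z(\widetilde X)\ge2L\widetilde X_i-L^2\ge T_i^2-R^2-1.$$
It thus suffices to find $y$ that beats $c^*$ and has utility at least $u_z(\widetilde X)-O(1)$.

For a unit vector $w\in\mathbf 1^\perp$,
$$\langle w,\widetilde X-z\rangle=w_i(\xi T_i-L)+\xi\sum_{j\ne i}w_jT_j.$$
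By Chebyshev's inequality and (7), there is a constant $\kappa$, independent of $w$, such that this has absolute value at most $\kappa$ with probability at least $1-\eta-o(1)$. Also,
$$u_{z+\rho w}(\widetilde X)-u_z(\widetilde X)=2\rho\langle w,\widetilde X-z\rangle-\rho^2.\tag{10}$$

If $|c^*-z|>2\kappa$, take $y=z$. By (10), it beats $c^*$ with probability at least $1-\eta-o(1)$.

If $|c^*-z|\le2\kappa$, some $j\ne i$ has $|c_j^*|\le2\kappa/\sqrt{m-1}+L/m=o(1)$. Take $y=c^*-\eta f_j$. Since $|y-z|\le2\kappa+1$, equation (10) gives $u_y(\widetilde X)\ge u_z(\widetilde X)-O(1)$ except with probability $\eta+o(1)$. Moreover,
$$u_y(\widetilde X)-u_{c^*}(\widetilde X)\ge2\eta(c_j^*-\widetilde X_j)-\eta^2.$$
For large $m$, this is positive whenever $T_j<-\eta$ and $|\xi-1|\le m^{-1/3}$. Given the other coordinates, $E_i$ restricts $T_j$ only by a positive upper bound. Hence $\Pr[T_j<-\eta\mid E_i]\ge1-e^{\eta-1}$.

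In both cases, (6) shows that $y$ captures mass at least
$$(1-4\eta)\bigl(1-e^{\eta-1}-\eta-o(1)\bigr)/m.$$
Since $\eta$ can be arbitrarily small, the lower bound follows. □

*Proof of the upper bound in Theorem 1.* Let $S_i$ be the part of the simplex where coordinate $i$ is largest. Use the centroids of $S_1,\dots,S_m$ as centers. By symmetry they have the form $\ell f_i$, and the sets $S_i$ are their Voronoi cells. Since $\mathbb E\max_j\widetilde X_j=\sum_{j=2}^m1/j$, we have $\ell=L+O(1)$.

Fix $y\in\mathbf 1^\perp$ and write $y=|y|\theta$ with $\theta\in\mathbf 1^\perp$ a unit vector. We may assume $j(\theta)=1$. The points of $S_1$ captured by $y$ lie in a halfspace missing the centroid of $S_1$. By Grünbaum's theorem, their mass is at most $(1-1/e)/m$. It remains to show that $y$ captures mass $o(1/m)$ outside $S_1$.

Put $M=\max_{j\ge2}T_j$ and $M'=\min\{M,L+\log L\}$. Discard the event, of probability $o(1/m)$, that $M<L-\log(2L)$ or $|\xi-1|>m^{-1/3}$. On the remaining event, some center gives utility at least
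$$2\ell M'-\ell^2-o(1)=(M')^2-O(\log^2L).$$
A captured point outside $S_1$ must therefore satisfy
$$M\ge T_1\quad\text{and}\quad\langle\theta,X\rangle\ge M'-o(1).$$

Fix $\gamma\in(0,1/16)$ and use the two cases from the proof of Lemma 3. In the first case, (8) bounds the probability by $o(1/m)$. In the second, write $\max\{T_1,1\}=L-u$. Capture requires $V\ge M'-L+u-o(1)$, and $(V,M)$ is independent of $u$. Fix $h\ge1$ and distinguish three ranges.

- The range $u<-h$ has probability $e^{-h}/m$.
- If $u>h$, capture requires $M\le L-u/2$ or $V\ge u/4$. Given $u$, these have probabilities at most $\exp(-e^{u/2}/2)$ and $Ae^{-2u}$, the latter by (9). Integrating over $u$ gives $O(e^{-h}/m)+o(1/m)$.
- The range $|u|\le h$ has probability at most $e^h/m$. Here capture requires $T_1\le M\le T_1+2\sqrt\gamma$ or $V\ge\sqrt\gamma$. The density of $M$ is at most one, so by (9) the conditional probability is $O(\sqrt\gamma)$.

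The total is $O(e^{-h}+e^h\sqrt\gamma)/m+o(1/m)$, where the constant in the first term is absolute. Let $m\to\infty$, then $\gamma\to0$, and then $h\to\infty$. □

### A.3 The Lower Bound on the Cost Factor

*Proof of Theorem 2.* Put $\eta=1/200$. Let $\triangle\subset\mathbb R^2$ be an equilateral triangle whose vertices are unit vectors summing to zero. For $a\ge0$, let $\rho(\tau)=a+\eta\sqrt\tau$. Give $(\tau,W)$ a density proportional to $e^{-\tau}$ on
$$\{(\tau,w):\tau\ge0,\ w\in\rho(\tau)\triangle\}.$$
This set is convex because $\rho$ is concave, so the density is log-concave. The variable $\tau$ has density proportional to $\rho(\tau)^2e^{-\tau}$, and $W=\rho(\tau)U$ with $U$ uniform on $\triangle$ and independent of $\tau$.

The covariance is diagonal, with entries $\operatorname{Var}\tau$ and, twice, $\mathbb E\rho(\tau)^2/8$. At $a=0$ these values are $2$ and $\eta^2/4$. As $a\to\infty$ they tend to $1$ and $\infty$. Fix $a$ at which they agree.

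Let $T=\tau-\mathbb E\tau$ and $Z=(T,W)$. Condition (A1) holds with $b=1$. Condition (A2) holds because $|W|^2\le2\eta T$ for large $T$, while $Z$ is bounded when $T$ is. Take $m=\lfloor D/3\rfloor$. The vector $X=(Z_1,\dots,Z_m)$ is centered and log-concave, and its covariance is a multiple of the identity.

Let $|C|\le1.9m$. Take $i$ and $c^*$ from Lemma 4, and condition on $E_i$. With probability $1-o(1)$, every center other than $c^*$ has utility at most $T_i^2-\eta L$. Put $\sigma=\eta\sqrt L$ and $U'=W_i/\sigma$. Then $U'=(1+o(1))U_i$, where $U_i$ is still uniform on $\triangle$.

Write the $i$th block of $c^*$ as $(\ell,\sigma p)$, and let $c'$ be $c^*$ with that block set to zero. If $c'\ne0$, then $u_{c'}(X)\le\langle c'/|c'|,X\rangle^2$. By Markov's inequality and (7), $u_{c'}(X)\le\sqrt L$ with probability $1-o(1)$. On this event,
$$u_{c^*}(X)\le T_i^2+\sigma^2\bigl(|U'|^2-|U'-p|^2\bigr)+\sqrt L.$$
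This bound remains valid if $p$ is replaced by its projection onto the disk of radius $2$ about the origin, so assume $|p|\le2$.

Choose a vertex $n$ of $\triangle$ with $\langle p,n\rangle\ge0$. Let $y$ have $i$th block $(L,\sigma(p-\eta n))$ and all other blocks zero. Then
$$u_y(X)\ge T_i^2-R^2+\sigma^2\bigl(|U'|^2-|U'-p+\eta n|^2\bigr).$$
The right side is at least $T_i^2-R^2-16\eta^2L$. Thus $y$ beats every center other than $c^*$ by at least $\eta L/2$.

If $\langle U',n\rangle<-\eta$, then
$$|U'-p|^2-|U'-p+\eta n|^2=2\eta\langle p-U',n\rangle-\eta^2>\eta^2,$$
and $y$ also beats $c^*$ by at least $\eta^4L/2$. The conditional probability of this event tends to $1-\frac49(1+\eta)^2>0.55$. Finally, the law of large numbers and (7) give $|X-y|^2\le A'm$ with probability $1-o(1)$, for a constant $A'$.

By (6), for large $m$ there is a set of mass at least $0.55\cdot0.98/m>1/\lfloor1.9m\rfloor$ on which
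$$d(x,C)^2\ge|x-y|^2+\eta^4L/2\quad\text{and}\quad|x-y|^2\le A'm.$$
Every point of this set improves its distance by a factor $1+\Omega(\log m/m)$.

If $D>3m$, append one or two independent centered uniform coordinates of the same variance. Apply the argument to the projection of $C$ onto the first $3m$ coordinates, and extend $y$ by zeros. This adds only $O(1)$ to $|x-y|^2$, which the margin absorbs. Rescaling makes the distribution isotropic and preserves all distance ratios. □

## B Details for the Approximation Guarantee

We use the normalization and notation of Section 4.1.

### B.1 Large Groups Cannot Be Concentrated

**Lemma 5.** *There is an absolute constant $c_0>0$ such that $\mathbb Ee^{-t|X-y|^2/2}\le e^{-\psi(c_0t)}$ for all $y$ and all $t>0$.*

*Proof.* Let $\nu$ be the probability measure proportional to $e^{-t|x-y|^2/2}\mu$, and put $s_i=\int(x_i-y_i)^2\,d\nu$. Let $H_m$ be the relative entropy of $\nu$ with respect to $\mu$ after both are projected onto the first $m$ coordinates, with $H_0=0$. The increments $\kappa_i=H_i-H_{i-1}$ are nonnegative, and
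$$-2\log\mathbb Ee^{-t|X-y|^2/2}=\sum_i(2\kappa_i+ts_i)\ge\sum_i\log\bigl(1+ts_ie^{2\kappa_i}\bigr).$$

The projection of $\nu$ has differential entropy at most $\frac12\sum_{i\le m}\log(2\pi es_i)$. By (F1) and (F3), the projection of $\mu$ has density at most $K_0^m\prod_{i\le m}\lambda_i^{-1/2}$. With $c_0=1/(2\pi eK_0^2)$, we obtain
$$2H_m\ge\sum_{i\le m}\log(c_0\lambda_i/s_i).$$
Equivalently, the numbers $a_i=\log s_i+2\kappa_i$ and $b_i=\log(c_0\lambda_i)$ satisfy $\sum_{i\le m}(a_i-b_i)\ge0$ for every $m$.

The function $F(a)=\log(1+te^a)$ is convex and increasing, and $b_i$ is nonincreasing. Thus $F'(b_i)$ is nonnegative and nonincreasing in $i$. Summation by parts gives
$$\sum_i\bigl(F(a_i)-F(b_i)\bigr)\ge\sum_iF'(b_i)(a_i-b_i)\ge0.$$
Since $\sum_iF(b_i)=2\psi(c_0t)$, the lemma follows. □

*Proof of Lemma 1.* Let $E=\mathbb E[d(X,Y)^2\mid X\in A]$. Jensen's inequality and Lemma 5, with $t=2t_k/c_0$, give
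$$\mu(A)e^{-t_kE/c_0}\le\sum_{y\in Y}\mathbb Ee^{-t_k|X-y|^2/c_0}\le|Y|e^{-\psi(2t_k)}.$$
By assumption $\mu(A)\ge|Y|e^{-\psi(t_k)}$. Equation (2) now yields
$$t_kE/c_0\ge\psi(2t_k)-\psi(t_k)\ge\tfrac12t_kv_k\log2.$$
Take $c_1=\frac12c_0\log2$. The assertion about balls follows by taking $A$ to be the ball and $Y=\{y\}$. □

### B.2 Two Consequences of the Covariance

The next lemma supplies a coarse set of reference centers.

**Lemma 6.** *For every $t>0$, there is a nonempty set $N$ with $|N|\le e^{\psi(t)}$ and $Q(N)\lesssim v(t)$.*

*Proof.* Put
$$\|x\|_s^2=\sum_i\frac{x_i^2}{\lambda_i+1/s},\qquad\Pi(s)=\prod_i\max\{1,\sqrt{s\lambda_i}\}\le e^{\psi(s)}.$$
We first cover the ellipsoid $\{\|x\|_s\le1\}$. Let $I=\{i:s\lambda_i\ge4\}$. On this ellipsoid, the coordinates outside $I$ have Euclidean norm at most $\sqrt{5/s}$. The coordinates in $I$ lie in the ellipsoid $\mathcal E$ with semiaxes $\sqrt{2\lambda_i}$, each at least $\rho=\sqrt{8/s}$.

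Take a maximal $2\rho$-separated subset of $\mathcal E$. The balls of radius $\rho$ about its points are disjoint and lie in $2\mathcal E$. Comparing volumes shows that it has at most $\prod_{i\in I}\sqrt{s\lambda_i}\le\Pi(s)$ points. We obtain a set $N_s$ of at most $\Pi(s)$ points such that $d(x,N_s)\le7/\sqrt s$ whenever $\|x\|_s\le1$. For $s<4$, we have $N_s=\{0\}$.

Put $n=tv(t)=\mathbb E\|X\|_t^2$ and $s_j=4^{-j}t$, and define
$$N=\bigcup_{j\ge2}2^j\sqrt n\,N_{s_j}.$$
If $t<64$, then $N=\{0\}$. Otherwise, since $\lambda_1=1$, we have $\Pi(s_j)\le2^{-j}\Pi(t)$ whenever $s_j\ge4$. Hence $|N|\le1+\Pi(t)/2\le\Pi(t)$.

Given $x$, take the least $j\ge2$ with $\|x\|_t\le2^j\sqrt n$. Since $\|x\|_{s_j}\le\|x\|_t$,
$$d(x,N)\le7\cdot4^j\sqrt{n/t}\le7\sqrt{v(t)}\,\bigl(16+4\|x\|_t^2/n\bigr).$$
Square, take expectations, and apply (F2). □

The following lemma is the only source of the logarithm in Theorem 3.

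**Lemma 7.** *For unit vectors $\theta_1,\dots,\theta_q$, the variable $H=\max_l|\langle\theta_l,X\rangle|$ satisfies $\mathbb EH^2\lesssim\log(2q)\log(er)$.*

*Proof.* For $j\ge0$, let $I_j=\{i:2^{-j-1}<\lambda_i\le2^{-j}\}$. Then $|I_j|\le2^{j+1}r$. When $I_j$ is nonempty, the vector $(X_i/\sqrt{\lambda_i})_{i\in I_j}$ is isotropic and log-concave. Apply (F4) to the seminorm
$$z\mapsto\max_l\Bigl|\sum_{i\in I_j}\theta_{l,i}\sqrt{\lambda_i}\,z_i\Bigr|.$$
Its Gaussian mean is $O(2^{-j/2}\sqrt{\log(2q)})$, since each of the $q$ sums has variance at most $2^{-j}$. Summing over $j$ gives
$$\mathbb EH\lesssim\sqrt{\log(2q)}\sum_{j\ge0}2^{-j/2}\sqrt{\log(2^{j+2}r)}\lesssim\sqrt{\log(2q)\log(er)}.$$
Now apply (F2). □

### B.3 Deleting a Center

**Lemma 8.** *Let $P$ have $q\ge2$ points.*

*(a) If $N$ is nonempty and $4|N|<q$, then*
$$\Lambda(P)\le\frac{36\,\bigl(Q(P)+Q(N)\bigr)}{q\log\bigl(q/(4|N|)\bigr)}.$$

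*(b) If $Q(P)\le r$, then $\Lambda(P)\lesssim\log(er)/q$.*

*Proof.* For $c\in P$, put
$$g_c(x)=d(x,P\setminus\{c\})^2-|x-c|^2,\qquad V_c=\{g_c>0\},\qquad p_c=\mu(V_c).$$
The cells $V_c$ partition space up to a null set. Deleting $c$ increases $Q$ by $\mathbb E(g_c(X))_+$. We may assume that every $p_c$ is positive, since otherwise $\Lambda(P)=0$.

The function $g_c$ is a minimum of affine functions, so $F_c(s)=\mu(g_c>s)$ is log-concave by (F1). Suppose $S>0$ and $F_c(-S)\ge\omega p_c$ for some $\omega>1$. Log-concavity gives $F_c(s)\le p_c\,\omega^{-s/S}$ for $s\ge0$. Integrating,
$$\Lambda(P)\le\mathbb E(g_c(X))_+\le\frac{p_cS}{\log\omega}.\tag{11}$$

*Part (a).* The numbers $b_c=\int_{V_c}\bigl(|x-c|^2+d(x,N)^2\bigr)\,d\mu$ sum to $Q(P)+Q(N)$. Hence at least $q/2$ centers satisfy
$$b_c\le b:=2\bigl(Q(P)+Q(N)\bigr)/q.$$
Among these, a set $P'$ of at least $q/(2|N|)$ centers shares a nearest point $z\in N$. Choose $c\in P'$ with the least mass $p_c$, and put $\rho^2=2b/p_c$.

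For $c'\in P'$, average the inequality $d(c',N)^2\le2|x-c'|^2+2d(x,N)^2$ over $V_{c'}$. This gives $|c'-z|^2\le2b/p_{c'}\le\rho^2$, so $|c'-c|\le2\rho$. By Markov's inequality, the part of $V_{c'}$ outside $B(c',\rho)$ has mass at most $b/\rho^2=p_c/2$. Each of these cells therefore contributes at least $p_c/2$ to the mass of $B(c,3\rho)$.

Since $g_c(x)\ge-|x-c|^2$, we obtain
$$F_c(-9\rho^2)\ge\mu(B(c,3\rho))\ge\frac q{4|N|}\,p_c.$$
Apply (11) with $S=9\rho^2=18b/p_c$.

*Part (b).* Let $c(X)$ be the center nearest to $X$, and let $H=\max_{c\in P\setminus\{0\}}|\langle c,X\rangle|/|c|$. The assumption $Q(P)\le\mathbb E|X|^2$ gives
$$\mathbb E|c(X)|^2\le2\,\mathbb E\langle c(X),X\rangle\le2\sqrt{\mathbb E|c(X)|^2\;\mathbb EH^2}.$$
Thus $2\,\mathbb E\langle c(X),X\rangle\le4\,\mathbb EH^2$.

Put $h_c(x)=|x-c|^2-d(x,P)^2\ge0$ and $\bar h_c=\mathbb Eh_c(X)=r+|c|^2-Q(P)$. Then
$$\sum_cp_c\bar h_c=r+\mathbb E|c(X)|^2-Q(P)=2\,\mathbb E\langle c(X),X\rangle\le4\,\mathbb EH^2.\tag{12}$$

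Suppose $q<8$. Deleting any center other than $c$ increases the cost by at most $Q(\{c\})-Q(P)=\bar h_c$. Hence $\Lambda(P)\le\min_c\bar h_c\le4\,\mathbb EH^2$, and Lemma 7 finishes this case.

Suppose $q\ge8$. Since $g_c\ge-h_c$ and $\bar h_c>0$, Markov's inequality gives $F_c(-2\bar h_c)\ge1/2$. At least $q/2$ centers have $p_c\le2/q$. For each of them, (11) gives
$$\Lambda(P)\le\frac{2p_c\bar h_c}{\log(q/4)}.$$
Sum over these centers and use (12) and Lemma 7:
$$\Lambda(P)\le\frac{16\,\mathbb EH^2}{q\log(q/4)}\lesssim\frac{\log(er)}q.\qquad\square$$

*Proof of Lemma 2.* If $t_k\le e^{32}$, then $r\lesssim v_k$ by (2). Lemma 8(b) gives
$$k\Lambda(P)\lesssim\log(er)\lesssim\varepsilon(r)v_k.$$

Otherwise put $s=e^{-32}t_k>1$. Lemma 6 gives a set $N$ with $|N|\le e^{\psi(s)}$ and $Q(N)\lesssim v(s)\le e^{32}v_k$. Since $sv(s)\ge v(1)\ge r/2$, equation (2) gives $\psi(t_k)-\psi(s)\ge8r$. Therefore
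$$|N|\le ke^{-7r}\qquad\text{and}\qquad\log\frac{k+1}{4|N|}\ge5r.$$
By Lemma 8(a) and the hypothesis on $P$,
$$\Lambda(P)\le\frac{72}{5rk}\bigl(Q(N)+|N|\Lambda(P)\bigr)\le\frac{72\,Q(N)}{5rk}+\frac12\Lambda(P).$$
Hence $k\Lambda(P)\lesssim v_k/r\le\varepsilon(r)v_k$. □
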